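# The Polynomial Cost of Detecting Nonequilibrium with a Time-Averaging Detector

Claude

*Autonomous unpublished manuscript*

**Abstract.** Snapshots separated by a long time $\tau$ reveal nonequilibrium only at a cost exponential in $\tau$. A noisy detector that averages over $\tau$ can do far better. Let any state observable of a finite irreducible Markov network be recorded by an integrating camera, or through a known smooth filter of finite duration. As $\tau\to\infty$, rejecting all hidden equilibrium models requires a record of order $\tau^{\nu}$ resolution times, where $\nu$ is an explicit integer, possibly infinite. The competing models may include time-reversible, short-memory Gaussian readout noise of unknown spectrum. Every fully observed driven network has exponent $2$, even with calibrated noise. A generic single channel has exponent $3$ for the camera and $7$ for the filter. For the filter, $\nu$ is finite exactly when the signal is time irreversible.

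---

Many slow instruments keep collecting signal between readouts. A camera gathers light throughout a frame, and an amplifier responds to a weighted average of its recent input. Aznagulov recently proved that instantaneous snapshots with minimum gap $\tau$ detect nonequilibrium only after exponentially many observations, and found the exponent for fully observed normal networks [1]. That model excludes integrated signals. Does the exponential barrier survive averaging? We show that for fully observed networks it becomes a quadratic law, and we find the exact power for every partially observed network when the noise spectrum is uncalibrated.

A central-limit estimate suggests a power law, since averaging leaves small odd corrections to a time-symmetric Gaussian signal. It does not identify the optimal power. Many time-symmetric corrections are larger than the odd ones, and they might already exclude equilibrium. We prove that they do not, by constructing an equilibrium explanation that reproduces all of them. We then show that this agreement defeats every test on the whole record. In the other direction, a test on one trajectory attains the bound, with no assumption on the dimension or mixing time of the hidden equilibrium.

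Limited resolution, dead times and noise have been studied for estimators of dissipation [2–5]. Cross-correlations, higher correlations and polyspectra are classical witnesses of irreversibility [6–9], and a single Gaussian channel is known to carry no such witness [10]. Our lower bound draws on cumulant expansions for dependent variables [11,12] and on moment matching in Gaussian noise [13]. Our false-positive bound adapts the Poissonization argument of Ref. [1]. To our knowledge, the optimal exponents, the equilibrium realization of cumulants and the matching bound for long records are new.

*Averaging detectors.—* Let $X_t$ be a stationary chain with finite irreducible generator $Q$ and stationary law $\pi$. Let $h$ assign a vector in $\mathbb R^d$ to each state. The **camera** and the **filter** record, respectively,

$$
Y_n=\tau^{-1/2}\!\int_{n\tau}^{(n+1)\tau}\!h(X_t)\,dt+\xi_n,\qquad
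Y(v)=\tau^{-1/2}\!\int K(v-t/\tau)\,h(X_t)\,dt+\xi(v).
\tag{1}
$$

The known real kernel $K\neq0$ is smooth and supported in $(0,1)$. The noise $\xi$ is standard Gaussian white noise, independent of $X$. The factor $\tau^{-1/2}$ corresponds to a noise floor that is fixed in physical units. A record of length $N$ consists of $N$ frames, or of the entire output on $0\le v\le N$.

The null class contains every stationary finite reversible chain with any $\mathbb R^d$-valued observable, seen through the same detector. Its noise may be any independent, centered, stationary, time-reversible Gaussian noise that is uncorrelated at lags greater than one resolution time. Let $N_*$ be the infimum of $\mathbb E_QN$ over sequential tests whose error is at most $\alpha$ under $(Q,h)$ and under every null model. Define $N_*^{\rm cal}\le N_*$ in the same way, with the null noise required to be standard white noise. As in Ref. [1], these are optima for a fixed alternative.

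*Sharp power law.—* For $k\ge2$, let $c_k(t_1,\dots,t_k)$ be the joint cumulant tensor of $h(X_{t_1}),\dots,h(X_{t_k})$. It decays exponentially in $\max t_i-\min t_i$, because all moments factorize across the largest gap up to an exponentially small error. Define the **coefficients**

$$
\langle P,c_k\rangle=\int (Pc_k)(0,t_2,\dots,t_k)\,dt_2\cdots dt_k .
\tag{2}
$$

For the filter, $P$ runs over all monomials in the differences $t_i-t_1$. For the camera, $P$ is either $1$ or

$$
P_S=\Big(\min_{i\notin S}t_i-\max_{i\in S}t_i\Big)_+,\qquad \emptyset\ne S\subsetneq\{1,\dots,k\}.
$$

If $P$ is homogeneous of degree $j$, its coefficient has **order** $k$ and **weight** $k-2+2j$. Time reversal replaces $c_k(t)$ by $c_k(-t)$. Set

$$
\nu=\text{the least weight of a coefficient that changes under time reversal},
\tag{3}
$$

with $\nu=\infty$ if there is none.

**Theorem 1.** Fix $(Q,h)$ and either detector. If $\nu<\infty$, there are $c,C>0$ such that, for every $0<\alpha\le1/32$ and all $\tau$ above a threshold that may depend on $\alpha$,

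$$
c\,\tau^{\nu}\log(1/\alpha)\le N_*\le C\,\tau^{\nu}\log(1/\alpha).
\tag{4}
$$

If $\nu=\infty$, then for each such $\alpha$ the cost $N_*$ grows faster than every power of $\tau$.

Call the network *fully observed* if the vectors $h(i)$ are affinely independent. *Generic* means outside a proper algebraic subset.

**Theorem 2.**

(a) Always $\nu\ge2$. For both detectors and every irreversible $Q$, equality holds under full observation, and also for generic $h$ with $d\ge2$.

(b) If $d=1$, then $\nu\ge3$ for the camera and $\nu\ge7$ for the filter. Equality holds for generic $(Q,h)$ on three or more states.

(c) For the filter, $\nu<\infty$ if and only if the process $h(X_t)$ is not time reversible.

(d) Equation (4) also holds for $N_*^{\rm cal}$ whenever $\nu=2$.

For the three-state ring with rates $2$ and $1$, snapshots cost $e^{9\tau}$ [1]. A camera that resolves the same three states, read out equally often, costs $\tau^2$ despite its noise.

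*No cheaper test.—* Coefficients of weight $0$ or $1$ have $P=1$ and are unchanged by reversal, so $\nu\ge2$. The lower bound rests on two lemmas, proved in the Supplemental Material. In both, $\nu$ may be any integer at least $2$ such that all coefficients of smaller weight are unchanged by reversal.

**Lemma 1 (equilibrium realization).** There is a finite irreducible reversible model with the same mean as $(Q,h)$, the same $\langle1,c_2\rangle$, and the same coefficients of order $k\ge3$ and weight below $\nu$.

**Lemma 2 (long records).** For large $\tau$, that model has an admissible noise with the following property. For each fixed $A>0$, uniformly over tests $0\le\psi\le1$ of a record of length $\lceil A\tau^\nu\rceil$,

$$
\mathbb E_Q\psi\le\big(e^{C_0A}\,\mathbb E_{\rm eq}\psi\big)^{1/2}+o(1),
\tag{5}
$$

where $C_0$ does not depend on $A$. If the second-order coefficients of weight below $\nu$ also agree, the noise is standard white noise.

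Suppose that valid tests have $\mathbb E_QN\le A\tau^\nu/2$ along a sequence $\tau\to\infty$. Let $\psi$ be the probability of rejection by time $A\tau^\nu$, given the record. Markov's inequality gives $\mathbb E_Q\psi\ge1/4$, while $\mathbb E_{\rm eq}\psi\le\alpha$. By Eq. (5),

$$
C_0A\ge\log\frac1{16\alpha}\ge\frac15\log\frac1\alpha .
$$

This proves the lower bound in Eq. (4). If the exponent (3) is infinite, the argument applies to every integer power.

When $\nu=2$, the only second-order coefficient of smaller weight is $\langle1,c_2\rangle$. The lower bound then holds with calibrated noise. Together with the upper bound below, this proves Theorem 2(d).

*Removing the detector's phase.—* A causal filter can make an equilibrium signal look irreversible. We therefore form

$$
\bar Y(u)=\int K(v-u)\,Y(v)\,dv,
$$

whose response to $h$ is the even autocorrelation of $K$. Put $J=(\bar Y(0),\bar Y'(0),\dots,\bar Y^{(\nu)}(0))$, and let $\Theta$ change the signs of the odd derivatives. For the camera, put $J=(Y_{-1},Y_0)$ and let $\Theta$ exchange the two frames.

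In both cases $J$ depends on the chain only during $[-\tau,\tau]$. Reversing the path applies $\Theta$ to the signal part of $J$. Under every admissible noise, the law of the noise part is invariant under $\Theta$, because its covariance is even in the lag. Let $J_n$, $n\ge1$, be the translate of $J$ by $3n$ resolution times. The noise parts of the $J_n$ are independent.

*Control of false positives.—* Let $g$ satisfy $g\circ\Theta=-g$ and $|g|\le1/2$. Draw $\mathcal N\sim\operatorname{Poisson}(M)$ independently of the record, and form the betting score [14]

$$
\mathcal E=\prod_{n=1}^{\mathcal N}\big[1+g(J_n)\big].
$$

For a null model with generator $L$, define

$$
T(i,j)=\mathbb E\big[(1+g(J))\,\mathbf 1\{X_{3\tau/2}=j\}\mid X_{-3\tau/2}=i\big].
$$

By detailed balance, the adjoint of $T$ in the stationary inner product is the same expression with $-g$. Hence $(T+T^\dagger)/2=e^{3\tau L}\le I$, so $e^{M(T-I)}$ is a contraction and

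$$
\mathbb E_{\rm eq}\mathcal E=\langle\mathbf 1,e^{M(T-I)}\mathbf 1\rangle\le1 .
\tag{6}
$$

Rejecting when $\mathcal E\ge1/\alpha$ therefore has false-positive probability at most $\alpha$ under every null model.

*Reaching the exponent.—* Choose a coefficient of weight $\nu=k-2+2j$ that changes under reversal. We first show that some cumulant of $J$ differs from that of $\Theta J$ by at least a constant times $\tau^{-\nu/2}$.

For the camera, place the indices in $S$ at $Y_{-1}$ and the others at $Y_0$. The translations of $(t_1,\dots,t_k)$ that put exactly the times in $S$ before zero form an interval of length $P_S$. The cumulant is therefore $\tau^{-k/2}\langle P_S,c_k\rangle$, up to an exponentially small error. Here $k=\nu$, which gives the claim.

For the filter, $j$ is odd, and all odd-degree coefficients of $c_k$ of lower degree vanish. Take the cumulant of $\bar Y(0),\bar Y^{(a_2)}(0),\dots,\bar Y^{(a_k)}(0)$ with $\sum a_i=j$. By Taylor expansion and Fourier transformation, its change under reversal is $o(\tau^{-\nu/2})$ plus a nonzero constant times

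$$
\tau^{-\nu/2}\int\omega_2^{a_2}\cdots\omega_k^{a_k}\;p(\omega)\prod_{i=1}^k|\hat K(\omega_i)|^2\,d\omega_2\cdots d\omega_k .
\tag{7}
$$

Here $\omega_1=-\sum_{i\ge2}\omega_i$, and $p(\omega)=\langle(\sum_i\omega_it_i)^j,c_k\rangle$ is a nonzero homogeneous polynomial of degree $j$. The product of the $|\hat K|^2$ is positive almost everywhere. A nonzero component of $p$ cannot be orthogonal to every monomial of its own degree, so one of these integrals is nonzero.

The mean $\mathbb E_QJ$ is invariant under $\Theta$, and each centered moment of $J$ is bounded uniformly in $\tau$. Cumulants are polynomials in moments, so some centered moment of degree at most $k$ also changes by order $\tau^{-\nu/2}$ or more. Antisymmetrizing its monomial gives a polynomial $g_0$ with

$$
g_0\circ\Theta=-g_0,\qquad \mathbb E_Qg_0\ge c_1\tau^{-\nu/2},\qquad \mathbb E_Qg_0^2\le C_1 .
$$

Let $g$ be $\vartheta g_0$ clipped to $[-\frac12,\frac12]$, where $\vartheta=c_1\tau^{-\nu/2}/(8C_1)$. Then

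$$
(1+g)^{-1}\le1-g+2g^2\le1-\vartheta g_0+4\vartheta^2g_0^2 ,
$$

so $\mathbb E_Q(1+g)^{-1}\le1-c_2\tau^{-\nu}$ with $c_2>0$.

The intervals of the path that enter the $J_n$ are separated by $\tau$. Under $Q$, replacing them by independent copies changes probabilities by $O(Me^{-\gamma\tau})$ for some $\gamma>0$. Markov's inequality for $1/\mathcal E$ now gives

$$
\mathbb P_Q(\mathcal E<1/\alpha)\le\alpha^{-1}e^{-c_2M\tau^{-\nu}}+O(Me^{-\gamma\tau}).
\tag{8}
$$

With $M=c_2^{-1}\tau^\nu\log(2/\alpha^2)$, this is at most $\alpha$ for large $\tau$. The expected record length is at most $3M+1$, which completes Theorem 1.

*The exponents two, three and seven.—* Center $h$, and let $Z=\int_0^\infty(e^{tQ}-\mathbf 1\pi)\,dt$. The matrix $\int_0^\infty t\,c_2(0,t)\,dt$ has entries $\langle h_a,Z^2h_b\rangle_\pi$. For both detectors, $\nu=2$ exactly when this matrix is not symmetric.

If $Z^2$ is self-adjoint, then

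$$
Z(Z-Z^\dagger)+(Z-Z^\dagger)Z^\dagger=0 .
$$

On mean-zero functions, the spectra of $Z$ and $-Z^\dagger$ lie in opposite open half-planes. This Sylvester equation thus forces $Z=Z^\dagger$, which is detailed balance. For irreversible $Q$, the antisymmetric part of $Z^2$ is therefore nonzero. Full observation detects it, as does a generic pair of channels. This proves Theorem 2(a).

For one channel, $c_2$ is even, so the camera has $\nu\ge3$. Exchanging $t_1$ and $t_i$ also shows that $\langle t_i-t_1,c_k\rangle=0$ for every $k$. An odd coefficient of the filter therefore needs $k\ge3$ and $j\ge3$, which gives $\nu\ge7$. In frequency language, the imaginary part of a scalar bispectrum begins with $\omega_1\omega_2\omega_3$.

To decide equality, put $b_{pq}=\langle h,Z^p(hZ^qh)\rangle_\pi$. The camera's coefficients $\langle P_S,c_3\rangle$ are $2b_{12}$ and $2b_{21}$, and reversal exchanges them. For the filter, every symmetric translation-invariant homogeneous cubic in three times is a multiple of $\prod_i(t_i-\bar t)$. At the times $(0,s,s+u)$, this product equals $(2u^3+3su^2-3s^2u-2s^3)/27$. Integration gives

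$$
\nu_{\rm camera}=3\iff b_{12}\ne b_{21},\qquad
\nu_{\rm filter}=7\iff2(b_{14}-b_{41})+b_{23}-b_{32}\ne0 .
\tag{9}
$$

On the ring with rates $2$ and $1$, write $h(x)=2\operatorname{Re}(\zeta e^{2\pi ix/3})$ and $\varphi=\arctan(\sqrt3/9)$. Diagonalization yields

$$
b_{pq}-b_{qp}=-4\cdot21^{-(p+q)/2}\,\operatorname{Im}(\zeta^3)\,\sin[(q-p)\varphi].
$$

Since $0<\varphi<\pi/6$, both conditions in Eq. (9) hold whenever the three signal levels are distinct. Splitting a state without changing the lumped dynamics gives examples on any larger state space. The $b_{pq}$ are rational in $(Q,h)$, so Theorem 2(b) follows.

Finally, an exponentially decaying function is determined by its moments, and a bounded process is determined by its cumulants. The filter thus has $\nu=\infty$ exactly when $h(X_t)$ is reversible, which is Theorem 2(c). For example, the on-off signal of a three-state network can expose driving at perfect resolution [15]. It is a time-reversible alternating renewal process, so its cost $N_*$ is superpolynomial.

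*Calibrated single channels.—* The exponents three and seven also occur when the noise is known exactly. Let $d=1$, and assume the relevant condition in Eq. (9). Assume also that

$$
\int_0^\infty t^jc_2(0,t)\,dt>0,\qquad j=1\ \text{(camera)},\quad j=2\ \text{(filter)}.
\tag{10}
$$

Then Eq. (4) holds for $N_*^{\rm cal}$ for the summed signal of any sufficiently large fixed number of independent copies of the network. The proof is at the end of Sec. S1. The ring qualifies, since its integrals (10) are positive multiples of $\cos[(j+1)\varphi]$.

These results assume stationarity, a nonzero noise floor, a camera without dead time, and exact knowledge of the filter, including its phase. The score is tuned to the alternative, and the constants are not optimized. With calibrated noise, the upper bound in Eq. (4) always holds, but we have proved it optimal only in the cases stated.

The readout interval alone therefore does not set the cost of detecting nonequilibrium. At the same interval, a generic network can require exponentially many snapshots, a filtered single-channel record of length $\tau^7$, or a two-channel record of length $\tau^2$.

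## Supplemental Material

### S1. Equilibrium realization

In this section a *model* is a finite irreducible reversible chain with an observable.

**Step 1. Equilibrium imposes no linear inequality on a higher cumulant.** Fix $k\ge3$. Let $P$ be a continuous tensor-valued function of polynomial growth. Assume that it is translation invariant, satisfies $P(-t)=P(t)$, and is symmetric under simultaneous permutations of times and indices. Write $\ell(c_k)=\langle P,c_k\rangle$, with indices contracted. We claim that

$$
\ell(c_k)\ge0\ \text{ for every model}\quad\Longrightarrow\quad P=0 .
\tag{S1}
$$

*A family of models.* Fix rates $\lambda_1,\dots,\lambda_k>0$ and vectors $v_1,\dots,v_k\in\mathbb R^d$. Take independent spins $\sigma_{il}=\pm1$, $1\le l\le n$, that flip at rate $\lambda_i/2$, and call their generator $L$. Put

$$
\phi_i=n^{-1/2}\sum_l\sigma_{il},\qquad f=\sum_iv_i\phi_i .
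$$

The $k$th cumulant of $f$ is proportional to $n^{1-k/2}$.

Let $\beta(x,y)\ge0$ be symmetric, continuous and compactly supported on $\mathbb R^k\times\mathbb R^k$. Define

$$
\mathcal B\psi(\sigma)=\mathbb E_{\sigma'}\big[\beta(\phi(\sigma),\phi(\sigma'))\,\psi(\sigma')\big],
$$

with $\sigma'$ uniform. For $\eta\ge0$, the symmetric matrix $H_\eta=L+\eta\mathcal B$ has top eigenvalue $E_\eta$ and a positive eigenvector $\Omega$. The transform $\Omega^{-1}(H_\eta-E_\eta)\Omega$ is an irreducible reversible generator. Let $\ell_n(\eta)\ge0$ be the value of $\ell$ for this generator and the observable $f$.

*Uniformity in $n$.* Interpolation between $L^2$ and $L^\infty$ shows that $e^{tL}$ converges exponentially on $L^p$ for $2\le p\le2k+2$, uniformly in $n$. The operator $\mathcal B$ is uniformly bounded on these spaces. Perturbation theory for an isolated simple eigenvalue [16] then gives analytic $E_\eta$ and rank-one projectors $\Pi_\eta$ with

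$$
\|e^{t(H_\eta-E_\eta)}-\Pi_\eta\|_{p\to p}\le Ce^{-ct}
$$

on a complex disk $|\eta|\le\eta_0$. All constants are independent of $n$.

The moments of the perturbed model are

$$
\frac{\langle\mathbf 1,\Pi_\eta f\,e^{s_1(H_\eta-E_\eta)}f\cdots f\,\Pi_\eta\mathbf 1\rangle}{\langle\mathbf 1,\Pi_\eta\mathbf 1\rangle}.
$$

Since $f$ is uniformly bounded in $L^{2k+2}$, Hölder's inequality bounds these moments up to order $k$. It also makes them factorize exponentially across each gap. Thus $\ell_n$ is analytic and uniformly bounded on the disk, and

$$
0\le\ell_n(\eta)=O(n^{-1/2})+\eta\,\ell_n'(0)+O(\eta^2)\qquad(0\le\eta\le\eta_0/2).
$$

It follows that $\liminf_n\ell_n'(0)\ge0$.

*The derivative.* Let $\theta(t)$ be a compactly supported source. By Duhamel's formula, the $\eta$-derivative at zero of $\log\mathbb E\exp\int\theta\cdot f\,dt$ is

$$
\int\left[\frac{\langle u_t^-,\mathcal Bu_t^+\rangle}{\langle u_t^-,u_t^+\rangle}-\langle\mathbf 1,\mathcal B\mathbf 1\rangle\right]dt .
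\tag{S2}
$$

Here $u_t^-$ and $u_t^+$ are the unperturbed expectations of the past and future exponential factors, given the spins at time $t$. They factor over spins:

$$
u^\pm\propto\prod_{i,l}\big(1+a_i^\pm\sigma_{il}/\sqrt n\big),\qquad
\mp\dot a_i^\pm=-\lambda_ia_i^\pm+\big[1-(a_i^\pm)^2/n\big]\,v_i\cdot\theta .
$$

In the expansion of $a^\pm$ in powers of $\theta$, all kernels decay exponentially and the nonlinear ones are $O(1/n)$. The limits of $a^++a^-$ and $a^+-a^-$ are

$$
p_i(t)=\int e^{-\lambda_i|s|}\,v_i\cdot\theta(t+s)\,ds,\qquad
q_i(t)=\int\operatorname{sgn}(s)\,e^{-\lambda_i|s|}\,v_i\cdot\theta(t+s)\,ds .
$$

For fixed real $a^\pm$, the central limit theorem shows that the ratio in Eq. (S2) tends to

$$
\mathbb E\Big[\beta(x,y)\,e^{a^-\cdot x+a^+\cdot y-|a^-+a^+|^2/2}\Big],
$$

with $x,y$ independent standard Gaussian vectors. On each bounded complex set of $a^\pm$, the ratio is analytic and uniformly bounded for large $n$. Its Taylor coefficients therefore converge as well.

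For a functional $F(\theta)$, let $\ell[F]$ denote $\ell$ applied to the symmetric kernel of its degree-$k$ part. Concentrating $\beta$ near $(m-\delta,m+\delta)$ and its transpose gives

$$
\ell\Big[\int e^{m\cdot p-|p|^2/2}\cosh(\delta\cdot q)\,dt\Big]\ge0
\qquad\text{for all }m,\delta\in\mathbb R^k .
\tag{S3}
$$

*Signs.* Fix a unit vector $e$ and a real $x$. Average Eq. (S3) over $m=xe+m_\perp$, with $m_\perp$ standard Gaussian in $e^\perp$. The first factor becomes $\exp[x\,e\cdot p-(e\cdot p)^2/2]$, which generates the Hermite polynomials $\mathrm{He}_r(x)$. Replacing $\delta$ by $\varepsilon\delta$, we obtain

$$
\sum_{\substack{0\le s\le k\\ s\ \rm even}}\frac{\varepsilon^s\,\mathrm{He}_{k-s}(x)}{s!\,(k-s)!}\,A_s\ge0,\qquad
A_s=\ell\Big[\int(e\cdot p)^{k-s}(\delta\cdot q)^s\,dt\Big].
$$

Every Hermite polynomial of positive degree takes both signs. Letting $\varepsilon\to0$ shows that the smallest $s$ with $A_s\ne0$, if there is one, equals $k$.

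Polarizing in $e$ and $\delta$ now gives

$$
\int_{\mathbb R^k}P(t)\cdot(v_1\otimes\cdots\otimes v_k)\prod_{i=1}^ke^{-\lambda_i|t_i|}\prod_{i\in S}\operatorname{sgn}(t_i)\,dt=0
$$

for every $S$ of even size less than $k$. The same identity holds for odd $|S|$ because $P$ is even.

By uniqueness of Laplace transforms, only the component of $P$ that is odd in each variable separately can survive. That component vanishes at $t_1=0$. Translation invariance then gives $P=0$, proving (S1).

**Step 2. All small coefficient lists are attained.** Consider the list of coefficients of order at least $3$ and weight below $\nu$. Let $\mathcal V$ be the finite-dimensional space of such lists obtained from arbitrary even, permutation-symmetric, translation-invariant, exponentially decaying functions $c_k$. The list of $(Q,h)$ lies in $\mathcal V$, because averaging its cumulants with their reversals does not change it.

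Let $\mathcal C\subset\mathcal V$ be the set of lists of models. Adding independent signals adds their lists. Replacing a signal $f(X_t)$ by $a\,r^{-1/2}f(X_{t/r})$ multiplies a coefficient of order $k$ and weight $w$ by

$$
a^k\,r^{w/2}.
\tag{S4}
$$

Suppose a nonzero linear functional on $\mathcal V$ were nonnegative on $\mathcal C$. Letting $a\downarrow0$ would make its lowest-order nonzero part nonnegative. After symmetrizing its kernel, this contradicts (S1). Hence the nonnegative linear combinations of $\mathcal C$ fill $\mathcal V$.

The curves traced by varying $a$ start at zero and span $\mathcal V$, so their tangent vectors also span $\mathcal V$. Choose $\dim\mathcal V$ models with independent tangents. By the inverse function theorem, their independent sums cover a ball with some center $x$ and radius $\varepsilon>0$, using amplitudes in a compact set away from zero.

Write $-x=\sum_i\mu_ix_i$ with $\mu_i\ge0$ and $x_i\in\mathcal C$. Add $n$ models from the ball and $\lfloor n\mu_i\rfloor$ copies of each model $x_i$. The resulting lists cover a ball of radius $n\varepsilon$ whose center stays bounded. For one large $n$, this ball contains a neighborhood $\mathcal U$ of zero. The models used have nonconstant observables, and each of their second-order coefficients is uniformly bounded.

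Applied with $d=1$, this construction also yields a nonconstant scalar signal $f_0$ whose list is zero.

**Step 3. Proof of Lemma 1.** The claim is trivial for constant $h$. Otherwise, work in the affine span of its values. There $\Sigma=\langle1,c_2\rangle$ is positive definite: $v^\top\Sigma v$ is twice the Dirichlet form of the nonconstant function $Z(v\cdot h)$.

Choose $a$ in (S4) so small that every model used for $\mathcal U$ has $\langle1,c_2\rangle<\Sigma$. This coefficient has weight zero, while every coefficient in the list has positive weight. For large $r$, the rescaled $\mathcal U$ therefore contains the list of $(Q,h)$, and the inequality is preserved.

Write the remaining deficit in $\Sigma$ as $\sum_iv_iv_i^\top$. Supply it by independent copies of $v_if_0$, with $f_0$ normalized to have $\langle1,c_2\rangle=1$. These copies do not change the list. Adding a constant matches the mean. ∎

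**Calibrated single channels.** For the camera with $\nu=3$ and the filter with $\nu=7$, the second-order coefficients of smaller weight are determined by $\Sigma$ and the integral (10). Take $r=1$, and take $a$ so small that both numbers lie below their targets throughout $\mathcal U$. Both are positive for $f_0$, whose autocovariance is a positive mixture of exponentials. By (S4), a rescaled $f_0$ supplies any positive pair of deficits.

Every sufficiently small list is thus attained with exactly the prescribed second-order coefficients. The sum of $n$ independent copies of $h(X_t)$, divided by $\sqrt n$, has those second-order coefficients, the same $\nu$, and a list tending to zero. For large $n$ it can be matched completely. Multiplying back by $\sqrt n$ and applying Lemma 2 proves the assertion after Eq. (10).

### S2. Cumulants of the record and the choice of noise

Let $\chi_u$ be the unit vector of frame $\lfloor u\rfloor$ for the camera, or the function $K(\cdot-u)$ for the filter. An interval $I$, measured in units of $\tau$, contributes

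$$
U_I=\tau^{-1/2}\int_{\tau I}\chi_{t/\tau}\otimes h(X_t)\,dt
$$

to the output. All tensor norms below are Hilbert–Schmidt norms. For $k\ge2$, the cumulant tensor of $U_I$ is

$$
\kappa_k[I]=\int_I\rho_k(u)\,du+O(\tau^{-k/2}),
\tag{S5}
$$

where

$$
\rho_k(u)=\tau^{1-k/2}\int\chi_u\otimes\chi_{u+t_2/\tau}\otimes\cdots\otimes\chi_{u+t_k/\tau}\otimes c_k(0,t_2,\dots,t_k)\,dt_2\cdots dt_k .
$$

The error comes from configurations that cross an endpoint. It is uniform in $I$ by exponential decay.

For the filter, expand each $\chi_{u+t_i/\tau}$ by Taylor's theorem. For the camera, integrate $\rho_k$ over a full frame. Up to exponentially small terms, its entries are $\tau^{-k/2}\langle P_S,c_k\rangle$ across adjacent frames, and

$$
\tau^{1-k/2}\langle1,c_k\rangle-\tau^{-k/2}\sum_S\langle P_S,c_k\rangle
$$

within the frame. In both cases a coefficient of weight $w$ enters with the factor $\tau^{-w/2}$. After the terms of weight below $\nu$ are removed, the remainder is $O(\tau^{-\nu/2})$ per unit interval.

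Mark the model of Lemma 1 by a prime. Below weight $\nu$, the two expansions differ only at order two. Their difference is the quadratic form

$$
\gamma_u(z)=\sum_{\substack{2\le j<\nu/2\\ j\ \rm even}}\frac{\tau^{-j}}{j!}\,\theta(u)^\top\Delta_j\,\theta^{(j)}(u)
\quad\text{or}\quad
\gamma_u(z)=\tau^{-1}z_n^\top\Delta\,(z_{n+1}-2z_n+z_{n-1})
$$

for the filter and the camera, respectively. Here $\theta(u)=\langle\chi_u,z\rangle\in\mathbb R^d$ and $n=\lfloor u\rfloor$. The matrices $\Delta_j$ and $\Delta$ are the differences of the second-order coefficients, with $\Delta=0$ if $\nu=2$. They are symmetric because these coefficients are unchanged by reversal.

The form $\Gamma_I=\int_I\gamma_u\,du$ has operator norm $O(1/\tau)$. Give the equilibrium model Gaussian noise of covariance $1+\Gamma_{\mathbb R}$. For large $\tau$ this covariance is positive, stationary, even in the lag, and zero at lags greater than one. It is therefore admissible. It is white if the second-order coefficients agree.

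From now on, include $\Gamma_I$ in $\kappa_2'[I]$. Remainders from nonadjacent unit intervals are orthogonal through their first factor $\chi_u$. An incomplete camera frame contributes $O(\tau^{-1/2})$ to the difference, since the terms of weight zero agree. Thus, for each fixed $k$,

$$
\|\kappa_k[I]-\kappa_k'[I]\|^2\le C_k\big(|I|\,\tau^{-\nu}+\tau^{-1}\big).
\tag{S6}
$$

The first cumulants agree exactly.

### S3. Proof of Lemma 2

The record has a growing number of coordinates, so we need estimates that do not depend on dimension. For the filter, first project the output onto step functions on a dyadic grid. Projection does not increase tensor norms, and every estimate below is uniform in the grid. Any test of the full record is a limit, in $L^1$ of both laws, of tests of these projections. It therefore suffices to work in finite dimension.

**Step 1. A norm for smoothed transforms.** For a function $F(z)$ and $s>0$, let $\|F\|_s$ be the $L^1$ norm of the function whose Fourier transform is $F(z)e^{-s|z|^2/2}$. Write $F=O_*(\delta)$ if $\|F\|_s\le C_s\delta$ for every fixed $s$ and all large $\tau$, uniformly in the dimension and in time arguments. We use three facts.

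1. Characteristic functions of subprobability measures are $O_*(1)$. So is $e^{-\Gamma_I(z)/2}$, because $s+\Gamma_I$ is positive for large $\tau$.
2. Young's inequality gives $\|FG\|_s\le\|F\|_{s/2}\|G\|_{s/2}$.
3. For a symmetric $k$-tensor $q$, the function $\langle q,(iz)^{\otimes k}\rangle e^{-s|z|^2/2}$ is the transform of a Gaussian density times a Hermite polynomial. That polynomial has second moment $k!\,s^{-k}\|q\|^2$, and mean zero if $k\ge1$.

In particular, a polynomial of bounded degree whose coefficient tensors have norm $O(\delta)$ is $O_*(\delta)$.

**Step 2. An approximate evolution equation.** Intervals are now in physical time. Put $\epsilon=\tau^{-1/2}$, fix an integer $m\ge1$, and set

$$
\Phi_I(z)=\mathbb Ee^{i\langle z,U_I\rangle},\qquad
W_I(z)=\sum_{k=1}^m\frac{\langle\kappa_k[I],(iz)^{\otimes k}\rangle}{k!}.
$$

We claim that

$$
\partial_t\Phi_{[0,t]}=(\partial_tW_{[0,t]})\,\Phi_{[0,t]}+O_*(\epsilon^m).
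\tag{S7}
$$

The row vector $u_j=\mathbb E[e^{i\langle z,U_{[0,t]}\rangle};X_t=j]$ satisfies $\dot u=u(Q+V)$ and $\Phi=u\mathbf 1$. Here $V$ is diagonal and linear in $z$, with coefficients of norm $O(\epsilon)$.

Expand $u/\Phi=\sum_{k\ge0}y_k$ and $\dot\Phi/\Phi=\sum_{k\ge1}w_k$ in homogeneous powers of $z$. Then $y_0=\pi$ and, for $k\ge1$,

$$
w_k=y_{k-1}V\mathbf 1,\qquad
\dot y_k=y_kQ+y_{k-1}V-\sum_{j=1}^kw_jy_{k-j},\qquad y_k(0)=0 .
$$

The forcing term has row sum zero, and $e^{tQ}$ decays exponentially on such rows. By induction, $y_k$ and $w_k$ have coefficients of norm $O(\epsilon^k)$, uniformly in $t$.

Let $y=\sum_{k<m}y_k$ and $w=yV\mathbf 1=\partial_tW_{[0,t]}$. The polynomial $R=y(Q+V-w)-\dot y$ has row sum zero and contains only degrees at least $m$. Hence $R=O_*(\epsilon^m)$. The error $e=u-\Phi y$ obeys

$$
\dot\Phi=w\Phi+eV\mathbf 1,\qquad
\dot e=eQ+eV(I-\mathbf 1y)+\Phi R,\qquad e(0)=0 .
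$$

Again the forcing has row sum zero. By Duhamel's formula, a bound $e=O_*(\epsilon^r)$ improves to $e=O_*(\epsilon^{r+1}+\epsilon^m)$. Starting from $r=0$ and iterating $m$ times proves (S7).

The case $m=1$ gives $u=\Phi\pi+O_*(\epsilon)$. By the Markov property, adjacent intervals therefore satisfy

$$
\Phi_{I\cup I'}=\Phi_I\Phi_{I'}+O_*(\epsilon).
\tag{S8}
$$

Applying (S7) to the reversed chain gives its analogue for a moving left endpoint. All these statements hold for $\Phi'$ and $W'$ as well. The extra factor $e^{-\Gamma_I/2}$ in $\Phi'_I$ satisfies them exactly.

**Step 3. Exchanging the models within a block.** Let $N=\lceil A\tau^\nu\rceil$. Divide $[-\tau,(N+1)\tau]$ into $\lceil\tau^{1/4}\rceil$ nearly equal blocks with endpoints in $\tau\mathbb Z$. Consider one block, translated to $[0,T]$. Take $m=8(\nu+2)$, and define

$$
D_t=W_{[0,T]}-W_{[0,t]}-W'_{[t,T]},\qquad
\operatorname{Exp}_m(x)=\sum_{j=0}^m\frac{x^j}{j!}.
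$$

By (S5) and (S6), the coefficients of $D_t$ satisfy

$$
\|D_t\|^2\le C\big(T\tau^{-\nu-1}+\tau^{-1}\big)=O(\tau^{-1/4}),
\tag{S9}
$$

with $C$ independent of $A$. Also $\|\dot D_t\|=O(1)$.

Move the boundary between the two models across the block by setting

$$
F_t=\Phi_{[0,t]}\,\Phi'_{[t,T]}\,\operatorname{Exp}_m(D_t).
$$

By (S7), the leading terms in the derivative cancel:

$$
\dot F_t=-\Phi_{[0,t]}\Phi'_{[t,T]}\,\dot D_t\,\frac{D_t^m}{m!}+O_*(\epsilon^m)=O_*(\tau^{-\nu-2}).
$$

Since $D_T=0$ and $T\le\tau^{\nu+1}$ for large $\tau$, integration gives

$$
\Phi_{[0,T]}=\Phi'_{[0,T]}\operatorname{Exp}_m(D_0)+O_*(\tau^{-1}).
\tag{S10}
$$

The output of block $b$, and its form $\Gamma$, are supported within one resolution time of the block. Add white noise of intensity $1/2$ on that enlarged interval. Call the resulting probability densities $p_b$ and $p_b'$.

Split off from the noise in $p_b'$ an independent white part of intensity $1/4$. By fact 3, multiplication by $\operatorname{Exp}_m(D_0)-1$ corresponds to weighting with a mean-zero Hermite polynomial of that part. Let $g_b$ be the conditional expectation of this polynomial given the block's output. Then (S10) reads

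$$
p_b=p_b'(1+g_b)+r_b,\qquad \|r_b\|_1=O(\tau^{-1}),\qquad
\int p_b'g_b=0,\qquad \int p_b'g_b^2\le C\|D_0\|^2 .
$$

Summing (S9) over the blocks gives $\sum_b\int p_b'g_b^2\le C_0A+o(1)$.

**Step 4. Joining the blocks.** The $L^1$ distance between $\prod_bp_b$ and $\prod_bp_b'(1+g_b)$ is $O(\tau^{-3/4})$. For every $0\le\psi\le1$, the Cauchy–Schwarz inequality therefore yields

$$
\int\psi\prod_bp_b\le
\Big[\prod_b\Big(1+\int p_b'g_b^2\Big)\Big]^{1/2}\Big[\int\psi\prod_bp_b'\Big]^{1/2}+o(1).
\tag{S11}
$$

The product in the first bracket is at most $e^{C_0A+o(1)}$.

Each output coordinate belongs to at most two enlarged blocks. Add the block outputs, supply the white noise still needed to reach intensity one, and restrict to the recorded interval. This is the same randomized map under both models. By (S8), it reproduces each true record law within total variation $O(\tau^{1/4}\epsilon)=o(1)$. Equation (S11) thus implies Eq. (5). ∎
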